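\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\def\C{{\mathbb C}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cO{{\mathcal O}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\fm{{\mathfrak m}}
\def\fa{{\mathfrak a}}
\def\eps{\varepsilon}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lt}{lt}

\title{\bf Universality of the equations\\ for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a polynomial map be computed by an arithmetic circuit of size $s$
over the integers. We will show that the Zariski closure of its image
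is an affine-linear section of the variety of the binary hidden Markov
model with $d$ states and strings of length $n$, whenever $d\ge cs$
and $n\ge\max\{2d-1,cs^2\}$, where $c$ is an absolute constant. The
same holds for larger alphabets and for the finite-dimensional
model. It is therefore NP-hard to decide whether a distribution, given
by its nonzero probabilities, satisfies all model invariants. This is
so even for $n=2d-1$, where membership in the finite-dimensional model
itself is a rank computation. For large $d$ and $n\ge 2d-1$, defining
equations need degree exponential in $\min\{d,\sqrt n\}$.
\end{abstract}

\section{Introduction}

Hidden Markov processes have Hankel matrices of finite rank. This fact
underlies the solution of their identifiability problem \cite{Ito92},
and Sch\"onhuth \cite{Sch09} applied it to the model invariants
studied by Bray and Morton \cite{BM05}. He embedded the hidden Markov
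model with $d$ states into the {\em finite-dimensional model}, which
allows any process of Hankel rank at most $d$. For strings of length
$n\ge 2d-1$, he proved that membership in the larger model is decided
by the ranks of three matrices \cite[theorem 3.1]{Sch09}. Invariants,
however, describe the Zariski closure of a model. He conjectured that
the closure is also given by rank conditions, namely by the vanishing
of the Hankel minors of order $d+1$ \cite[conjecture 3.5]{Sch09}.

We will show that the passage to the closure turns this problem of
linear algebra into the general implicitization problem. Let $\varphi$
be a polynomial map computed by an arithmetic circuit of size $s$ over
the integers. For an absolute constant $c$, all $d\ge cs$ and all
$n\ge\max\{2d-1,cs^2\}$, the closure of the image of $\varphi$ is an
affine-linear section of the closure of either model (theorem
\ref{t.main}). Two letters suffice. The bounds depend on the size of
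the parameterization and not on the equations of its image. Thus
equations for binary hidden Markov models would yield, by
substitution, set-theoretic equations for tensors of bounded border
rank and for every other variety with a small parameterization.

Two lower bounds follow. Testing all invariants on a distribution that
is given by its nonzero probabilities is polynomially equivalent to
{\em approximate polynomial satisfiability}, and so is NP-hard. Unless
$\mathrm{P}=\mathrm{NP}$, the rank test therefore has no efficient
counterpart for the closure. Moreover, for large $d$ and $n\ge2d-1$,
defining equations must reach degree
$2^{\Omega(\min\{d,\sqrt n\})}$, against the conjectured $d+1$. Both
statements are about invariants. A distribution that satisfies them
need not arise from nonnegative parameters.

Defining equations have been computed in small cases, for hidden
Markov models \cite{BM05,Cr13} and for the related uniform matrix
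product states \cite{CM14,CMS23}. Determinantal equations serve to
identify generic binary hidden Markov processes \cite{Sch14}. If the
matrices of a representation may vary with the position in the string,
then rank conditions describe the model \cite{Ni91} and minors generate
its ideal \cite{HCSS26}. The difficulty found here is thus due to
homogeneity in time. The closest hardness results that we know of
concern other varieties, those of bounded border completion rank and
of bounded minrank \cite{BIJL18,BILPS19}. The results of \cite{ZJ26}
concern the identifiability of parameters, which is a different
question.

In sec.~\ref{sec.prelim} we will collect definitions and three
lemmata. In sec.~\ref{sec.patterns} we will encode a circuit as a
matrix factorization with fixed supports, in a way that survives the
passage to limits. In sec.~\ref{sec.ones} we will encode such a
factorization by strings with at most two ones. The strings with a
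single one will determine the eigenvalues of the matrix of the letter
$0$, and the ratios of these eigenvalues will enforce the supports. In
sec.~\ref{sec.finite} we will turn the resulting vectors into
perturbations of a random process. The main theorem and the lower
bounds follow in sec.~\ref{sec.hmm}, and sec.~\ref{sec.trace} gives an
analogue for traces.

\section{Preliminaries: Models and Limits}
\label{sec.prelim}

\subsection{String Functions and Models}

Let $\Sigma$ be a finite alphabet that contains $0$ and $1$. Functions
on binary strings are extended by zero to all other strings. The {\em
dimension} of a string function $p:\Sigma^*\to\C$ is the rank of its
Hankel matrix $[p(wv)]_{v,w}$. It is at most $d$ if and only if there
are $T_a\in\C^{d\times d}$ and $x,y\in\C^d$ with
\begin{equation}
\label{eq.rep}
p(v)=y^TT_vx,\qquad\text{where }T_{a_1\dots a_n}:=T_{a_n}\cdots T_{a_1}.
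\end{equation}
We identify a random process with the string function that gives the
probability of each prefix. A process of dimension at most $d$ has a
representation (\ref{eq.rep}) with
\begin{equation}
\label{eq.stoch}
y^T\sum_{a\in\Sigma}T_a=y^T,
\end{equation}
see \cite[theorems 2.5 and 2.7]{Sch09}. Under (\ref{eq.stoch}) we have
$p(v)=\sum_ap(va)$, so the values on $\Sigma^n$ determine those on
shorter strings by summation.

\begin{Def}
Each of the following varieties is the Zariski closure of the set of
vectors $(y^TT_vx)_{|v|=n}$, for complex parameters of size $d$ with
the stated restrictions.
\begin{itemize}
\item $\cU_{n,d}$: the alphabet is $\{0,1\}$ and the parameters are
  arbitrary.
\item $\cG_{n,d}$: the parameters satisfy (\ref{eq.stoch}).
\item $\cH_{n,d}$: we have $y=(1,\dots,1)^T$ and $T_a=A^TO_a$, where
  $A$ has row sums $1$ and the $O_a$ are diagonal with sum $I$.
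\end{itemize}
\end{Def}

Thus $\cG_{n,d}$ is the closure of the finite-dimensional model
$\mathbf g_{n,d}$ of \cite{Sch09}, and $\cH_{n,d}\subset\cG_{n,d}$ is
the closure of the hidden Markov model $\mathbf f_{n,d}$. The {\em
invariants} of a model are the polynomials that vanish on it. For two
letters the two closures agree. This is known (compare \cite{Sch14}),
and we include the short proof.

\begin{Lem}
\label{l.binary}
If $p\in\cG_{n,d}$ for the alphabet $\{0,1\}$, then $p\in\cH_{n,d}$ for
every $\Sigma$.
\end{Lem}

\Pf Parameters with $y=0$ yield $0\in\cH_{n,d}$. Otherwise we may
assume $y=(1,\dots,1)^T$. Put $S=T_0+T_1$. In the affine space of
triples $(S,T_0,x)$ with $y^TS=y^T$, consider those for which $S$ is
invertible, $S^{-1}T_0$ has distinct eigenvalues, and $y^T$ vanishes
on none of its eigenvectors. They form a Zariski open set, which is
nonempty (take $S=I$ and $T_0$ diagonal) and hence dense. For such a
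triple, pass to a basis of eigenvectors on which $y^T$ has value $1$.
Then $A^T=S$, $O_0=S^{-1}T_0$ and $O_1=I-O_0$ are hidden Markov
parameters. Put $O_a=0$ for all other letters.\qed

\subsection{Limits}

Let $K=\C((\eps))$, $\cO=\C[[\eps]]$ and $\fm=\eps\cO$. We write
$u\approx u'$ if $u-u'\in\fm$, entrywise for vectors and matrices. The
following is standard, see \cite{LL89} and \cite[sec.~4.1]{GSS18}.

\begin{Lem}
\label{l.curve}
Let $F:\C^e\to\C^\ell$ be a polynomial map and $z\in\C^\ell$. The
following are equivalent: (i) $z$ lies in the Zariski closure of the
image of $F$; (ii) $z$ is a limit of points of the image; (iii)
$F(u)\approx z$ for some $u\in K^e$.
\end{Lem}

The leading term $\lt$ is a homomorphism from $K^*$ to the group $G$
of nonzero monomials in $\eps$. For $\theta\in\C^*$, we have
$\lambda\approx\theta$ if and only if $\lt\lambda=\theta$. The next
lemma is a version of Prony's method for sums of exponentials. Its
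coefficients are allowed to have poles.

\begin{Lem}
\label{l.prony}
Let $E\subset K$ be finite and $c_\lambda\in K$. If
$\sum_{\lambda\in E}c_\lambda\lambda^i\approx0$ for $0\le i<|E|$, then
$\sum_{\lambda\approx\theta}c_\lambda\approx 0$ for every
$\theta\in\C$.
\end{Lem}

\Pf Let $E'=\{\lambda\in E:\lambda\approx\theta\}$, which we may
assume nonempty, and let $g=\prod_{\lambda\in E'}(X-\lambda)$. Let $f$
be the product, over $\lambda\in E\setminus E'$, of $X-\lambda$ if
$\lambda\in\cO$ and of $1-X/\lambda$ otherwise. Modulo $\fm$, the
polynomial $g$ is a power of $X-\theta$ and $f(\theta)\ne0$. So
multiplication by $f$ on the free $\cO$-module $\cO[X]/(g)$ has unit
determinant, and there is $f'\in\cO[X]$ of degree less than $|E'|$ with
$ff'\equiv1\bmod g$. Now $ff'\in\cO[X]$ has degree less than $|E|$,
equals $1$ on $E'$ and vanishes on $E\setminus E'$. Hence
$\sum_{E'}c_\lambda=\sum_Ec_\lambda(ff')(\lambda)\in\fm$.\qed

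\section{Factorizations with Fixed Supports}
\label{sec.patterns}

A {\em circuit} is a sequence of nodes together with a nonempty list of
output nodes. Each node is an input variable, the constant $1$, or the
sum, difference or product of two earlier nodes. The {\em size} is the
number of nodes plus the number of outputs. A circuit computes a
polynomial map $\varphi:\C^e\to\C^\ell$, and we write $Z_\varphi$ for
the Zariski closure of its image.

\begin{Def}
A {\em pattern} $\cB$ consists of finite sets $R$ of rows and $C$ of
columns and of finitely many {\em blocks} $b$, each with subsets
$R_b\subset R$ and $C_b\subset C$. Its size is
$|R|+|C|+\sum_b(1+|R_b|+|C_b|)$. We let
$\cF(\cB)\subset\C^{R\times C}$ be the Zariski closure of the set of
matrices $\sum_b\xi_b\eta_b^T$, where $\xi_b$ is supported on $R_b$
and $\eta_b$ on $C_b$.
\end{Def}

Le, Riccietti and Gribonval \cite{LRG21} showed that the set of such
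matrices need not be closed and that best approximation by them is
NP-hard. We will use their device of absorbing unspecified entries into
additional blocks. Encoding arithmetic by linear dependencies goes back
to von Staudt and Mn\"ev \cite{Mn88}; see \cite{Sh16} for a version for
matrix completion. In a limit, however, the dependencies hold only
approximately, while the values may diverge. We will therefore keep all
values bounded and attach one common large factor to all dependencies.

\begin{Thm}
\label{t.pattern}
From a circuit of size $s$ for $\varphi:\C^e\to\C^\ell$ one can
construct, in polynomial time, a pattern $\cB$ of size $O(s)$ and a
matrix $M(z)$ with entries among $0,\pm1,z_1,\dots,z_\ell$, in which
every $z_j$ occurs, such that
\[
z\in Z_\varphi\quad\Leftrightarrow\quad M(z)\in\cF(\cB).
\]
\end{Thm}

\Pf We first homogenize. Replace the $i$-th input by a fraction $w_i/t$
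and the constant $1$ by $t/t$, and compute a numerator and a denominator
for each node by the usual rules. Bring the outputs to a common
denominator, using products of initial and final segments of the list
of their denominators. This yields a circuit of size $O(s)$ {\em
without constants}, with inputs $t,w$ and outputs
\begin{equation}
\label{eq.psi}
\psi_0=t^D,\qquad\psi_j=t^D\varphi_j(w/t)\quad(1\le j\le\ell)
\end{equation}
for some $D\ge1$. From now on, nodes are those of the new circuit.

Next we introduce {\em points} $P_b=(P_b(0),\dots,P_b(3))$ with
$P_b(0)=1$. Each of the coordinates $1,2,3$ carries a {\em label},
which is $0$, $1$ or a node. A {\em condition} consists of a set
$J\subset\{0,1,2,3\}$ and of $|J|$ distinct points, the first of which
is its {\em head}. Its {\em determinant} is that of the coordinates $J$
of these points. We use the following points and conditions.
\begin{enumerate}
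\item[(i)] For each node $g$, take new points labelled $(g,g,g)$ and
  $(1,1,1)$, with the two conditions $J=\{1,2\}$ and $J=\{1,3\}$.
\item[(ii)] For each node $g$ that is not an input, write its
  definition as a relation $g_5=g_1g_3+g_2g_4$ between labels. For
  $g=g'+g''$, $g=g'-g''$ and $g=g'g''$ we use, respectively,
  \[
  g=g'\cdot1+g''\cdot1,\qquad g'=g\cdot1+g''\cdot1,\qquad
  g=g'g''+0\cdot0.
  \]
  Take new points labelled $(g_3,g_4,g_5)$, $(1,0,g_1)$ and
  $(0,1,g_2)$, with the condition $J=\{1,2,3\}$.
\item[(iii)] For $0\le j\le\ell$, take a new point, with index $o_j$,
  labelled $(\psi_j,\psi_j,\psi_j)$.
\item[(iv)] For each $\alpha\in\{1,2,3\}$ and each nonzero label, list
  the points that have this label in coordinate $\alpha$, and impose
  $J=\{0,\alpha\}$ on each two consecutive ones. On each point with
  label $0$ in coordinate $\alpha$, impose $J=\{\alpha\}$.
\end{enumerate}
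There are $L=O(s)$ points, each in at most eight conditions. We number
them so that $P_1$ is labelled $(1,1,1)$. The construction has two
properties.
\begin{enumerate}
\item[(A)] If all coordinates equal the values of their labels at some
  input, then the head of each condition is a linear combination of
  its other points, on the coordinates $J$.
\item[(B)] If, over a commutative ring, all determinants vanish and
  $P_1=(1,1,1,1)$, then all coordinates equal the values of their
  labels at some input.
\end{enumerate}
Property (A) is immediate. As for (B), conditions (iv) show that
$P_b(\alpha)$ depends only on $\alpha$ and its label, and that the
labels $0,1$ receive the values $0,1$. By (i), it does not depend on
$\alpha$. The determinant in (ii) is then $g_5-g_1g_3-g_2g_4$, so the
values obey the circuit.

We now define the pattern. Its rows are $0,1,2,3$ and
$\rho_1,\dots,\rho_L$. The point $P_b$ has a block $b$ with
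$R_b=\{0,1,2,3,\rho_b\}$. There are four kinds of columns. For each, we
name the blocks that contain it and prescribe some of its entries.
\begin{enumerate}
\item[(C1)] For each $b$, a column in block $b$. Its entry in row
  $\alpha\in\{0,1,2,3\}$ is $1$ if $\alpha=0$ or if $P_b(\alpha)$ has
  label $1$, and is $0$ otherwise.
\item[(C2)] For each $b<L$, a column in blocks $b$ and $b+1$, with
  entries $1,-1,0$ in the rows $\rho_b,\rho_{b+1},0$.
\item[(C3)] For each condition, with head $P_b$, a column in the blocks
  of its points. It has entry $1$ in row $\rho_b$ and entries $0$ in
  the rows $J$.
\item[(C4)] For $0\le j\le\ell$, a column in block $o_j$, with entry
  $1$ in row $\rho_{o_j}$ and entry $z_j$ in row $1$. Here $z_0:=1$.
\end{enumerate}
Let $M(z)$ have the prescribed entries and zeros elsewhere. For each
position $(\alpha,\beta)\in\bigcup_{b\le L}R_b\times C_b$ that is not
prescribed, add a block $(\{\alpha\},\{\beta\})$. Since $|C_b|\le12$,
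the pattern has size $O(s)$. The added blocks make their positions
arbitrary. So, by lemma \ref{l.curve}, $M(z)\in\cF(\cB)$ if and only if
there are $\xi_b,\eta_b$ over $K$, with the required supports, such that
\begin{equation}
\label{eq.prescribed}
\sum_{b=1}^L\xi_b\eta_b^T\approx M(z)\quad\text{at all prescribed positions}.
\end{equation}

``$\Rightarrow$'': As $\cF(\cB)$ is closed, we may assume
$z=\varphi(u)$. Evaluate the labels at $t=\eps$, $w=\eps u$. All nodes
take values in $\fm$, because there are no constants. Put
$N=\eps^{-D}$. Let $\xi_b$ equal $P_b$ in the rows $0,\dots,3$ and
$1/N$ in row $\rho_b$. As entries of the $\eta_b$, take $1$ in (C1),
take $N$ and $-N$ in (C2), and take $N$ in (C4). In (C3), take the
coefficients of the dependency (A), scaled so that the head has
coefficient $N$. Since $N\psi_j=z_j$, this gives (\ref{eq.prescribed}).

``$\Leftarrow$'': Assume (\ref{eq.prescribed}). By (C1) we have
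$\xi_b(0)\ne0$, and we rescale $\xi_b,\eta_b$ so that $\xi_b(0)=1$. Put
$P_b=(\xi_b(0),\dots,\xi_b(3))$. Then (C1) shows that $P_b\in\cO^4$
and $P_1\approx(1,1,1,1)$. Dividing row $\alpha$ of every $\xi_b$ by
$P_1(\alpha)$, for $\alpha=1,2,3$, preserves (\ref{eq.prescribed}). We
may thus assume $P_1=(1,1,1,1)$.

By (C2), the elements $N_b:=1/\xi_b(\rho_b)$ exist. Whenever a column
$\beta$ has the prescribed entry $\pm1$ in row $\rho_b$, we have
\begin{equation}
\label{eq.mass}
\eta_b(\beta)/N_b\approx\pm1.
\end{equation}
Put $N=N_{o_0}$. From (C4) we get $NP_{o_0}(1)\approx1$, so
$N\notin\fm$. A column $\beta$ of kind (C2) gives
$\eta_b(\beta)+\eta_{b+1}(\beta)\in\fm$. If one of $N_b,N_{b+1}$ lies
outside $\fm$, this and (\ref{eq.mass}) imply $N_{b+1}/N_b\approx1$.
Starting from $o_0$, we obtain $N_b/N\approx1$ for all $b$.

Consider the ideal $\fa=N^{-1}\fm$ of $\cO$. Take a condition with head
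$P_b$, column $\beta$ and determinant $\Delta$. Replacing the head by
$\sum_{b'}\eta_{b'}(\beta)P_{b'}$ multiplies $\Delta$ by
$\eta_b(\beta)$. The coordinates $J$ of this sum lie in $\fm$ by (C3),
and the other points lie in $\cO^4$. Hence
$\eta_b(\beta)\Delta\in\fm$, which by (\ref{eq.mass}) means
$\Delta\in\fa$.

Property (B) for the ring $\cO/\fa$ now provides $t,w$ over $\cO$ with
$P_{o_j}(1)\equiv\psi_j(t,w)\bmod\fa$. By (C4),
\[
N\psi_j(t,w)\approx NP_{o_j}(1)\approx z_j\qquad(0\le j\le\ell).
\]
The case $j=0$ shows $t\ne0$, and (\ref{eq.psi}) gives
$\varphi_j(w/t)=\psi_j/\psi_0\approx z_j$. So $z\in Z_\varphi$ by lemma
\ref{l.curve}.\qed

\section{Strings with Few Ones}
\label{sec.ones}

Fix a pattern $\cB$. Add {\em auxiliary} blocks
$(\{\alpha\},\emptyset)$ for $\alpha\in R$ and $(\emptyset,\{\beta\})$
for $\beta\in C$, as well as eleven blocks $(\emptyset,\emptyset)$.
This does not change $\cF(\cB)$. Identify the rows and columns with
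distinct primes. Choose further distinct primes $\pi_b$, one for each
block, and $\omega$, which will only be needed in
sec.~\ref{sec.trace}. Put
\[
\Lambda_0=\{\pi_b\sigma:\ b\text{ a block},\
\sigma\in\{1,\omega\}\cup R_b\cup C_b\},\qquad m=|\Lambda_0|\ge22.
\]
Let $\Lambda$ consist of $\Lambda_0$ and $10m$ new primes, called {\em
anchors}. All these primes can be taken from the start of the sequence
of primes. The number $d_0:=|\Lambda|=11m$ is linear in the size of
$\cB$. Let $\Theta$ be the set of ratios $\lambda/\mu$ of distinct
elements of $\Lambda$ of which at least one is an anchor. Unique
factorization gives two facts.
\begin{enumerate}
\item[(F1)] An anchor divides no other element of $\Lambda$. Hence each
  $\theta\in\Theta$ is the ratio of exactly one ordered pair from
  $\Lambda$.
\item[(F2)] An element of $\Lambda$ that is divisible by
  $\sigma\in R\cup C\cup\{\omega\}$ equals $\pi_b\sigma$ for some block
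  $b$.
\end{enumerate}
For $M\in\C^{R\times C}$ and $n\ge2$, define $q_M$ on $\{0,1\}^n$ by
\begin{equation}
\label{eq.q}
q_M(0^i10^{n-1-i})=\sum_{\theta\in\Theta}\theta^i,\qquad
q_M(0^i10^{n-2-i-j}10^j)=\sum_{\alpha,\beta}M_{\alpha\beta}\alpha^i\beta^j,
\end{equation}
and by $q_M(v)=0$ for all other strings.

\begin{Thm}
\label{t.ones}
\begin{enumerate}
\item[(a)] If $M\in\cF(\cB)$, then $q_M\in\cU_{n,d_0}$.
\item[(b)] Let $h,h'\ge0$ and $n':=n-h-h'\ge4d_0^2$. If the vector
  $(q_M(0^hu0^{h'}))_{|u|=n'}$ lies in $\cU_{n',d_0}$, then
  $M\in\cF(\cB)$.
\end{enumerate}
\end{Thm}

\Pf Suppose that $T_0$ is diagonal with distinct nonzero eigenvalues,
which we use to index the coordinates, and that $T_1=B$. At the two
kinds of strings in (\ref{eq.q}), the values $y^TT_vx$ are
\begin{align}
\label{eq.one}
&\sum_{\lambda,\mu}\bigl(\mu^{n-1}y_\mu B_{\mu\lambda}x_\lambda\bigr)
(\lambda/\mu)^i,\\
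\label{eq.two}
&\sum_{\lambda,\mu,\nu}\bigl(B_{\mu\lambda}x_\lambda\bigr)
\bigl(\mu^{n-2}y_\nu B_{\nu\mu}\bigr)(\lambda/\mu)^i(\nu/\mu)^j.
\end{align}
We view $B_{\mu\lambda}$ as the weight of an arrow $\lambda\to\mu$.

(a) By continuity we may assume $M=\sum_b\xi_b\eta_b^T$. Let $T_0$
have the eigenvalues $\Lambda$, let $x=(1,\dots,1)^T$, and choose $y$
without zero entries such that $y^TT_0^nx=0$. Let $B'$ consist of the
arrows $\pi_b\alpha\to\pi_b$ with weight $\xi_b(\alpha)$ and
$\pi_b\to\pi_b\beta$ with weight
$\eta_b(\beta)/(\pi_b^{n-2}y_{\pi_b\beta})$, for $\alpha\in R_b$ and
$\beta\in C_b$. Its only paths with two arrows are
$\pi_b\alpha\to\pi_b\to\pi_b\beta$. So (\ref{eq.two}) for $B'$ agrees
with $q_M$.

The expression (\ref{eq.one}) for $B'$ is a combination of the
sequences $\alpha^i$ and $\beta^{-i}$. The arrows of the auxiliary
blocks contribute arbitrary multiples of these sequences and do not
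affect (\ref{eq.two}). We choose their weights so that (\ref{eq.one})
vanishes for $B'$. We also choose a matrix $B''$ for which
(\ref{eq.one}) equals $\sum_{\theta\in\Theta}\theta^i$.

Now take $T_1=\eps B'+\eps^2B''$ and replace $x$ by $\eps^{-2}x$. The
value at $0^n$ is $0$, the values at strings with one or two ones are
$q_M(v)+O(\eps)$, and all others are $O(\eps)$. This proves (a).

For (b) we need to know that $\Theta$ determines $\Lambda$. This is a
variant of the classical problem of recovering a set from its
differences \cite{RS82}.

\begin{Lem}
\label{l.rigid}
Let $\Lambda'\subset G$ have at most $d_0+1$ elements, and suppose that
every $\theta\in\Theta$ is a ratio of two of them. Then $\Lambda'$
contains $\kappa\Lambda$ or $\kappa\Lambda^{-1}$ for some $\kappa\in G$.
\end{Lem}

{\bf Proof of lemma \ref{l.rigid}}: We begin with an observation.
\begin{itemize}
\item[$(*)$] Let $u\in G\setminus\Lambda$, and let $\gamma\ne\gamma'$
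  be anchors with $u/\gamma,u/\gamma'\in\Theta$. Then
  $u=\gamma\gamma'/\mu$ for some
  $\mu\in\Lambda\setminus\{\gamma,\gamma'\}$. In particular, $u$
  determines the pair $\{\gamma,\gamma'\}$.
\end{itemize}
Indeed, write $u/\gamma=\lambda/\lambda'$ and $u/\gamma'=\mu'/\mu$ with
elements of $\Lambda$. Then $\gamma\lambda\mu=\gamma'\lambda'\mu'$, so
$\lambda'=\gamma$ or $\mu'=\gamma$ by (F1). The first would give
$u=\lambda\in\Lambda$. The second gives $u=\gamma\gamma'/\mu$, and
$\mu\ne\gamma,\gamma'$ because $u\notin\Lambda$.

Join two elements of $\Lambda'$ if their ratio lies in $\Theta$. By
(F1), this graph has at least $\binom{d_0}2-\binom m2$ edges. It follows
that $|\Lambda'|\ge d_0-m^2/d_0=d_0-m/11$, and that at most
$d_0+\binom m2\le m^2$ pairs of vertices are not joined. Let
$\delta(u)$ count the other vertices that are not joined to $u$, so
that $\sum_u\delta(u)\le2m^2$. For at least $\binom{10m}2\ge45m^2$
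edges the ratio is that of two anchors, and each vertex lies on at most
$d_0$ edges. Hence one such edge $uu'$ satisfies
\[
\delta(u)+\delta(u')\le\frac{2m^2d_0}{45m^2}<\frac m2.
\]
After multiplying $\Lambda'$ by an element of $G$, this edge joins two
anchors $\gamma,\gamma'$. They have at least $|\Lambda'|-2-m/2\ge8m$
common neighbours.

By $(*)$, each common neighbour lies in
$\Lambda^\circ:=\Lambda\setminus\{\gamma,\gamma'\}$ or in
$\gamma\gamma'/\Lambda^\circ$. These two sets are disjoint and no edge
joins them, because a ratio $\gamma\gamma'/(\lambda\mu)$ with
$\lambda,\mu\in\Lambda^\circ$ has two anchors in its reduced
numerator. One of the sets contains at least $4m$ common neighbours,
so the other contains at most $m/4$. Replacing $\Lambda'$ by
$\gamma\gamma'/\Lambda'$ if necessary, we obtain
\[
|\Lambda'\cap\Lambda|\ge|\Lambda'|-3m/4>d_0-m.
\]

Put $k=|\Lambda\setminus\Lambda'|\le m-1$. Then
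$|\Lambda'\setminus\Lambda|\le k+1$. By $(*)$, a vertex outside
$\Lambda$ is joined to at most two anchors, and hence to at most
$2+m+k\le2m+1$ vertices. On the other hand, at least $k(10m-1)/2$
unordered pairs consist of an element of $\Lambda\setminus\Lambda'$ and
an anchor different from it. By (F1), their ratios must be supplied by
distinct edges that meet $\Lambda'\setminus\Lambda$. Thus
$k(10m-1)/2\le(k+1)(2m+1)$, which forces $k=0$.\qed

{\bf Proof of theorem \ref{t.ones} (cont.)}: (b) Diagonalizable
matrices are dense, and a change of basis does not affect
(\ref{eq.rep}). So lemma \ref{l.curve} provides parameters over $K$,
with $T_0$ diagonal and $T_1=B$, such that
$y^TT_ux\approx q_M(0^hu0^{h'})$ for $|u|=n'$. After adding high powers
of $\eps$ to the eigenvalues of $T_0$, they form a set $E$ of $d_0$
nonzero elements. We will use (\ref{eq.one}) and (\ref{eq.two}) with
$n'$ in place of $n$.

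The expression (\ref{eq.one}) is $\approx\sum_\theta\theta^h\theta^i$
for $0\le i<n'$, and the two sides involve at most $2d_0^2$ bases. Since
$\theta^h\ne0$, lemma \ref{l.prony} shows that each $\theta\in\Theta$
satisfies $\theta\approx\lambda/\mu$ for some $\lambda,\mu\in E$. By
lemma \ref{l.rigid}, $\lt$ maps $E$ bijectively onto $\kappa\Lambda$ or
onto $\kappa\Lambda^{-1}$.

Likewise, (\ref{eq.two}) is
$\approx\sum M_{\alpha\beta}\alpha^{h+i}\beta^{h'+j}$ for all
$0\le i,j<2d_0^2$. We apply lemma \ref{l.prony} in $i$ for each fixed
$j$, and then in $j$. This yields
\begin{equation}
\label{eq.extract}
\alpha^h\beta^{h'}M_{\alpha\beta}\approx
\sum_{\lambda/\mu\approx\alpha,\ \nu/\mu\approx\beta}
\bigl(B_{\mu\lambda}x_\lambda\bigr)\bigl(\mu^{n'-2}y_\nu B_{\nu\mu}\bigr).
\end{equation}
If $\lt E=\kappa\Lambda^{-1}$, a term of this sum would require an
element of $\Lambda$ divisible by both $\alpha$ and $\beta$. There is
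none, so $M=0\in\cF(\cB)$. If $\lt E=\kappa\Lambda$, then by (F2) the
terms correspond to the blocks $b$ with $\alpha\in R_b$ and
$\beta\in C_b$, through
$\lt(\lambda,\mu,\nu)=\kappa(\pi_b\alpha,\pi_b,\pi_b\beta)$. The first
factor of the term depends only on $(b,\alpha)$, and we call it
$\alpha^h\xi_b(\alpha)$. The second depends only on $(b,\beta)$, and we
call it $\beta^{h'}\eta_b(\beta)$. Then $M\approx\sum_b\xi_b\eta_b^T$,
so $M\in\cF(\cB)$.\qed

\section{Finite-Dimensional Models}
\label{sec.finite}

The vectors $q_M$ are not distributions, and their parameters need not
satisfy (\ref{eq.stoch}). We will repair both defects by adding a
process. The next theorem ensures that the dimensions spent on the
process cannot also be used for $q_M$. For $q$ on $\{0,1\}^{n-1}$,
define $q^\pm$ on $\{0,1\}^n$ by
\[
q^\pm(u0)=q(u),\qquad q^\pm(u1)=-q(u).
\]

\begin{Thm}
\label{t.add}
Let $p_0$ be a binary process of dimension $k$. Suppose that
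$V=[p_0(w_jv_i)]_{1\le i,j\le k}$ is invertible, for binary strings with
$|w_j|<h$ and $|v_i|<h'$. Let $n':=n-h-h'\ge1$, and put $p=p_0+q^\pm$
on $\Sigma^n$.
\begin{enumerate}
\item[(a)] If $q\in\cU_{n-1,d}$, then $p\in\cH_{n,d+k}$.
\item[(b)] If $p\in\cG_{n,d+k}$, then
  $(q(0^hu0^{h'-1}))_{u\in\{0,1\}^{n'}}\in\cU_{n',d}$.
\end{enumerate}
\end{Thm}

\Pf (a) By continuity we may assume that $q$ has a representation
$(T'_a,x',y')$ of size $d$. Let $(T''_a,x'',y'')$ be a representation
of $p_0$ over $\{0,1\}$, of size $k$ and with (\ref{eq.stoch}). Choose
a vector $f$ with $y''^Tf=1$. For $a=0,1$, put
\[
T_a=\begin{pmatrix}\eps^{-1}T'_a&0\\(-1)^afy'^T&T''_a\end{pmatrix},\qquad
x=\begin{pmatrix}\eps^{n-1}x'\\x''\end{pmatrix},\qquad
y=\begin{pmatrix}0\\y''\end{pmatrix}.
\]
These parameters satisfy (\ref{eq.stoch}). Their value at
$v=a_1\dots a_n$ is
\[
p_0(v)+\sum_{i=1}^n\eps^{n-i}(-1)^{a_i}
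\bigl(y'^TT'_{a_1\dots a_{i-1}}x'\bigr)
\bigl(y''^TT''_{a_{i+1}\dots a_n}f\bigr),
\]
which tends to $p(v)$ as $\eps\to0$. Now apply lemma \ref{l.binary}.

(b) Take a sequence of parameters of size $d+k$, with
(\ref{eq.stoch}), whose string functions $\tilde p$ converge to $p$ on
$\Sigma^n$. Summing over the last letter annihilates $q^\pm$. Hence
\begin{equation}
\label{eq.short}
\tilde p(v)\to p_0(v)\qquad\text{for }|v|<n.
\end{equation}
Let $X$ have the columns $T_{w_j}x$ and let $Y$ have the rows
$y^TT_{v_i}$. Then $YX\to V$, so eventually $\Pi=X(YX)^{-1}Y$ is
defined, and $Q=I-\Pi$ is a projection of rank $d$. For binary
$u=a_1\dots a_{n'}$, put
\[
F(u)=y^TT_0^{h'}\,QT_{a_{n'}}Q\cdots QT_{a_1}Q\,T_0^hx.
\]
Restricting the matrices $QT_aQ$ to the image of $Q$ shows that
$F\in\cU_{n',d}$.

Expand each $Q$ as $I-\Pi$. The term without $\Pi$ is
$\tilde p(0^hu0^{h'})$. Every other term is a polynomial in the entries
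of $(YX)^{-1}$ and in values of $\tilde p$ at strings $0^hu'v_i$,
$w_ju'v_i$ and $w_ju'0^{h'}$, where $u'$ is a substring of $u$. These
strings are all shorter than $n$. Therefore
\begin{equation}
\label{eq.expand}
F(u)=\tilde p(0^hu0^{h'})+\Phi_u(\tilde p),
\end{equation}
where $\Phi_u$ is a rational function of the values at strings shorter
than $n$ and is regular at $p_0$. The function $\Phi_u$ does not depend
on the size of the representation. For a representation of $p_0$ of
size $k$, the matrices $X,Y$ are invertible and $Q=0$. So
$\Phi_u(p_0)=-p_0(0^hu0^{h'})$. By (\ref{eq.short}) and
(\ref{eq.expand}), $F(u)$ converges to
$q^\pm(0^hu0^{h'})=q(0^hu0^{h'-1})$.\qed

\section{Hidden Markov Models}
\label{sec.hmm}

We can now combine the three preceding theorems.

\begin{Thm}
\label{t.main}
There is an absolute constant $c\ge1$ with the following property. Let
$\varphi:\C^e\to\C^\ell$ be computed by a circuit of size $s$, and let
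\[
|\Sigma|\ge2,\qquad d\ge cs,\qquad n\ge\max\{2d-1,cs^2\}.
\]
Then there is an injective affine-linear map $z\mapsto p_z$ from
$\C^\ell$ to $\C^{\Sigma^n}$, with rational coefficients and computable
in time polynomial in $n$, such that
\[
z\in Z_\varphi\quad\Leftrightarrow\quad p_z\in\cH_{n,d}
\quad\Leftrightarrow\quad p_z\in\cG_{n,d}.
\]
All $p_z$ are supported on one set of $O(n^3)$ binary strings, and
$p_z$ is a probability distribution for $z\in[-1,1]^\ell$.
\end{Thm}

\Pf Take $\cB$ and $M(z)$ from theorem \ref{t.pattern}, and $d_0=O(s)$
from sec.~\ref{sec.ones}. Choose $c$ so that $cs\ge d_0+7$ and
$cs^2\ge16d_0^2+20$. Put $k=d-d_0\ge7$ and
$j=\lceil(k-3)/2\rceil\ge2$.

Let $p_0$ be the process that tosses a fair coin until the third $1$
has appeared, and then repeats the string $1^j0^{k-3-j}$ forever. It
has three coin states and $k-3$ periodic states. The emitted string
determines the state, so $p_0$ has dimension at most $k$. Each state is
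reached with positive probability by a string of length less than $k$.

The periodic states emit pairwise distinct strings of length $j+1$,
since the first letter and the length of the first run determine the
state. Take these $k-3$ strings as suffixes, together with
\[
0^{j+1},\qquad0^{j+1}10,\qquad0^{j+1}110.
\]
No periodic state can emit any of the last three. The coin state that
has seen $i$ ones can emit precisely the first $3-i$ of them. So the
resulting $k\times k$ submatrix of the Hankel matrix is block
triangular and invertible. Thus $p_0$ has dimension $k$, and theorem
\ref{t.add} applies with $h=k$ and $h'=j+5$. From $k\le(n+1)/2$ we get
\[
n-h-h'\ge n-\tfrac32k-4\ge\tfrac14n-5\ge4d_0^2.
\]

Form $q_{M(z)}$ on strings of length $n-1$, and put
\[
p_z=p_0+\tau\,q_{M(z)}^\pm
\]
for a rational $\tau>0$. This is affine-linear in $z$. It is injective
because the values (\ref{eq.q}) determine $M$, by Vandermonde's
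determinant. Note that the varieties $\cU_{n,d}$ are cones. If
$z\in Z_\varphi$, then theorems \ref{t.pattern}, \ref{t.ones}(a) and
\ref{t.add}(a) give $p_z\in\cH_{n,d}\subset\cG_{n,d}$. If
$p_z\in\cG_{n,d}$, then theorems \ref{t.add}(b), \ref{t.ones}(b) and
\ref{t.pattern} give $z\in Z_\varphi$.

A string in the support of $p_0$ is determined by the positions of its
first three ones, as far as they exist. So this support has $O(n^3)$
elements of length $n$. Every string in the support of $q_{M(z)}^\pm$
has at most two ones among its first $n-1$ letters, and thus has
probability $2^{-n}$ under $p_0$. The entries of $q_{M(z)}^\pm$ sum to
zero, and their coefficients are rationals of polynomial bit length.
Hence a $\tau$ of polynomial bit length makes $p_z$ a distribution for
all $z\in[-1,1]^\ell$.\qed

\begin{Rem}
The equivalences hold with any binary process $p_0$ as in theorem
\ref{t.add}, for $d=d_0+k$ and $n\ge h+h'+4d_0^2$. With the fair coin,
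we obtain strictly positive distributions arbitrarily close to the
uniform one. In all cases $p_z$ has the same marginals as $p_0$ on
strings shorter than $n$, and $p_0$ has dimension less than $d$. So the
$p_z$ are not generic, and there is no conflict with generic
identification as in \cite{Sch14}.
\end{Rem}

\subsection{Testing Invariants}

{\em Approximate polynomial satisfiability} (APS) asks, given a circuit
for $\varphi$, whether $0\in Z_\varphi$. It is NP-hard and lies in
PSPACE \cite{Ka09,GSS18}, and it has recently been placed in the
counting hierarchy \cite{AGOS26}.

Suppose we are given $d$, a length $n\ge2d-1$, and a distribution $p$
on $\{0,1\}^n$, presented as a list of strings with their nonzero
rational probabilities. Whether $p$ lies in the image of
$\mathbf g_{n,d}$ can be decided in polynomial time by
\cite[theorem 3.1]{Sch09}, since the matrices of that theorem have only
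polynomially many nonzero rows and columns. For the closure we obtain
the following.

\begin{Cor}
\label{c.hard}
For such inputs, deciding whether $p\in\cH_{n,d}$, or equivalently
$p\in\cG_{n,d}$, is equivalent to APS under polynomial-time many-one
reductions. In particular it is NP-hard. Both statements remain true
under the restriction $n=2d-1$.
\end{Cor}

\Pf To reduce from APS, apply theorem \ref{t.main} with $z=0$,
$d=\lceil cs^2\rceil$ and $n=2d-1$.

For the converse we must avoid listing all $2^n$ coordinates. The tree
of prefixes of the listed strings gives a representation (\ref{eq.rep})
of polynomial size that agrees with $-p$ on $\{0,1\}^n$. Let
$(T_a,x,y)$ be its direct sum with the hidden Markov parameterization,
whose free parameters we regard as variables. Put $\delta(v)=y^TT_vx$
for $|v|=n$. Then $p\in\cH_{n,d}$ if and only if $\delta$ can be made
arbitrarily small. Introduce square matrices $X_i,Y_i$ of variables for
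$0\le i\le n$, and consider the polynomial map with outputs
\begin{equation}
\label{eq.aps}
Y_iX_i-I,\qquad Y_0x,\qquad Y_iT_aX_{i-1}\ \ (i\ge1),\qquad y^TX_n.
\end{equation}
After clearing denominators, it has a circuit of polynomial size.

If (\ref{eq.aps}) tends to zero along a sequence, it still does so when
$Y_i$ is replaced by $X_i^{-1}=(Y_iX_i)^{-1}Y_i$. Each $\delta(v)$ is
then a telescoping product of outputs, so $\delta\to0$.

Conversely, suppose that $\|\delta\|_2<\tau^{n+2}$. For $\sigma>0$, put
\[
W_0=xx^*+\sigma I,\qquad W_i=\sum_aT_aW_{i-1}T_a^*+\sigma I.
\]
These matrices are positive definite, and $W_0^{-1/2}x$ and
$W_i^{-1/2}T_aW_{i-1}^{1/2}$ have norm at most $1$. As $\sigma\to0$, the
norm of $y^TW_n^{1/2}$ tends to $\|\delta\|_2$. So for small $\sigma$,
the choice $X_i=\tau^{-i-1}W_i^{1/2}$ and $Y_i=X_i^{-1}$ bounds all
outputs in (\ref{eq.aps}) by $\tau$.\qed

\subsection{Degree of Defining Equations}

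The second lower bound needs no assumption from complexity theory.

\begin{Cor}
\label{c.degree}
There is $c'>0$ such that the following holds for all sufficiently
large $d$, all $n\ge2d-1$ and all $|\Sigma|\ge2$. Some probability
distribution outside $\cG_{n,d}$ satisfies every invariant of
$\cH_{n,d}$ of degree less than $2^{c'\min\{d,\sqrt n\}}$. In
particular, neither variety is the zero set of polynomials of such
degrees.
\end{Cor}

\Pf The map $u\mapsto(u,u^{2^j})$ has a circuit of size $j+3$. Theorem
\ref{t.main} applies to it for $j=\lfloor\min\{d,\sqrt n\}/c\rfloor-3$.
If $F$ is an invariant of $\cH_{n,d}$, then $F(p_z)$ is divisible by
the irreducible polynomial $z_2-z_1^{2^j}$. So $F(p_z)$ is identically
zero if $\deg F<2^j$. But for $z=(0,1)$ the distribution $p_z$ lies
outside $\cG_{n,d}$.\qed

Hankel minors of order $d+1$ have degree $d+1$. Thus conjecture 3.5 of
\cite{Sch09} fails for every large $d$ and every $n\ge2d-1$, and it
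cannot be repaired by adding equations of degree polynomial in $d$.

\section{Trace Models}
\label{sec.trace}

Sch\"onhuth also considered the {\em traceable} string functions
$v\mapsto\tr T_v$ \cite[sec.~7]{Sch09}. Let $\cT_{n,r}$ be the Zariski
closure of their values on $\{0,1\}^n$, for complex $r\times r$
matrices. It is a cone, and it is the variety of uniform matrix product
states with periodic boundary conditions \cite{CM14,CMS23}. Our
construction carries over when paths with two arrows are replaced by
cycles with four.

\begin{Thm}
\label{t.trace}
Let $\varphi$ be computed by a circuit of size $s$. There is $r=O(s)$
such that, for every $n\ge7r^2$, there is an injective affine-linear
map $z\mapsto t_z$ with
\[
z\in Z_\varphi\quad\Leftrightarrow\quad t_z\in\cT_{n,r}.
\]
It has integer coefficients and is computable, together with $r$, in
time polynomial in $n$. Hence membership in $\cT_{n,r}$ is NP-hard when
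$r$ is part of the input and the vector is given by its nonzero
entries.
\end{Thm}

\Pf Take two disjoint copies of the pattern of theorem \ref{t.pattern},
and put $M=M(z)\oplus M(z)$. Form $\Lambda$, $\Theta$ and $d_0$ for this
doubled pattern, and let $r=d_0+1$. Read a string with $k\ge1$ ones
cyclically, and let $i_1,\dots,i_k$ be the lengths of the runs of zeros
that precede its ones. For diagonal $T_0$ and $T_1=B$ we have
\begin{equation}
\label{eq.trace}
\tr T_v=\sum_{\lambda_1,\dots,\lambda_k}
B_{\lambda_2\lambda_1}B_{\lambda_3\lambda_2}\cdots B_{\lambda_1\lambda_k}\,
\lambda_1^{i_1}\cdots\lambda_k^{i_k}.
\end{equation}
Define $t_z$ for $k=2$ and $k=4$, respectively, by
\[
\sum_{\lambda,\mu\in\Lambda,\ \lambda/\mu\in\Theta}\lambda^{i_1}\mu^{i_2}
\qquad\text{and}\qquad
\sum_{\alpha,\beta}M_{\alpha\beta}\sum_\sigma
\sigma_1^{i_1}\sigma_2^{i_2}\sigma_3^{i_3}\sigma_4^{i_4},
\]
where $\sigma$ runs over the four rotations of
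$(\alpha,1,\beta,\omega)$. All other entries are zero. For $k=4$, we
eliminate $i_2=n-4-i_1-i_3-i_4$. The coefficient of
$\alpha^{i_1}\beta^{i_3}\omega^{i_4}$ is then $M_{\alpha\beta}$, since
$\sigma_1/\sigma_2$ is not an integer for a nontrivial rotation. In
particular, the map is injective.

``$\Rightarrow$'': By continuity we may replace $M$ by a matrix
$\sum_b\xi_b\eta_b^T$. Let $T_0$ have the eigenvalues $\Lambda$ and one
more, chosen so that $\tr T_0^n=0$. Let $B'$ consist of the arrows
\[
\pi_b\alpha\to\pi_b\to\pi_b\beta\to\pi_b\omega\to\pi_b\alpha
\qquad(\alpha\in R_b,\ \beta\in C_b)
\]
with weights $\xi_b(\alpha)$, $\pi_b^{4-n}\eta_b(\beta)$, $1$ and $1$.
Let $B''$ have an arrow $\lambda\to\mu$ of weight $1$ whenever
$\lambda,\mu\in\Lambda$ and $\lambda/\mu\in\Theta$. Put
$T_1=\eps B'+\eps^2B''$. A closed walk in $B'$ has length divisible by
four. A closed walk that uses $B''$ visits an anchor, and so uses
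$B''$ at least twice. The terms of order at most four in
(\ref{eq.trace}) therefore consist of exactly four arrows of $B'$ or
exactly two of $B''$. Hence $\eps^{-4}\tr T_v\to t_z(v)$.

``$\Leftarrow$'': As in theorem \ref{t.ones}(b), choose matrices over
$K$ with $\tr T_v\approx t_z(v)$, where $T_0$ is diagonal with distinct
nonzero eigenvalues. Lemma \ref{l.prony}, applied to $k=2$, and lemma
\ref{l.rigid} show that the leading terms of $d_0$ of the eigenvalues
form $\kappa\Lambda$ or $\kappa\Lambda^{-1}$. We call the remaining
eigenvalue {\em spare}. For $k=4$, each of the exponents $i_1,i_3,i_4$
occurs with at most $2r^2$ bases, and $n\ge7r^2$ lets them range
independently over $0,\dots,2r^2-1$. Three applications of lemma
\ref{l.prony} give
\begin{equation}
\label{eq.four}
M_{\alpha\beta}\approx\sum
\bigl(B_{\lambda_2\lambda_1}B_{\lambda_1\lambda_4}\bigr)
\bigl(\lambda_2^{n-4}B_{\lambda_3\lambda_2}B_{\lambda_4\lambda_3}\bigr),
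\end{equation}
summed over
$(\lambda_1,\lambda_3,\lambda_4)/\lambda_2\approx(\alpha,\beta,\omega)$.
The four eigenvalues of a term are distinct, so at least three of them
are not spare.

In the case $\kappa\Lambda^{-1}$, a term requires that three of
$\mu,\mu/\alpha,\mu/\beta,\mu/\omega$ lie in $\Lambda$ for some
$\mu\in G$. But if $\mu/\sigma$ and $\mu/\sigma'$ do, for distinct
$\sigma,\sigma'\in\{\alpha,\beta,\omega\}$, then
$\mu=\pi_b\sigma\sigma'$ by (F2), and the other two do not. So there are
no terms, and $M=0$. This is impossible, as $M$ has entries equal to
$1$.

In the case $\kappa\Lambda$, let $\alpha$ and $\beta$ belong to the
same copy of the pattern. A term has leading terms
$\kappa(\mu\alpha,\mu,\mu\beta,\mu\omega)$, and one of
$\mu\alpha,\mu\beta$ lies in $\Lambda$. By (F2), $\mu=\pi_b$ for a block
$b$ of that copy. If the spare eigenvalue occurs in the term, then its
leading term determines $b$, and hence the copy. So there is a copy for
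which it never occurs. For this copy, the terms of (\ref{eq.four})
correspond to the blocks with $\alpha\in R_b$ and $\beta\in C_b$, and
their two factors depend only on $(b,\alpha)$ and on $(b,\beta)$,
respectively. Thus $M(z)\in\cF(\cB)$, and $z\in Z_\varphi$ by theorem
\ref{t.pattern}.\qed

\section{Open Questions}

\begin{enumerate}
\item For a fixed alphabet, $\cG_{n,d}$ has dimension $O(d^2)$, so the
  bound $d\ge cs$ in theorem \ref{t.main} cannot be lowered below order
  $\sqrt s$. What is the correct order?
\item Does corollary \ref{c.hard} have an analogue for $n=O(\log d)$,
  where the complete table of probabilities has polynomial size?
\item How well can the least $d$ with $p\in\cG_{n,d}$ be approximated
  in polynomial time?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AGOS26} R.~Andrews, A.~Garg, R.~Oliveira and \'E.~Schost.
Some algebraic and geometric computations in CH via Chow forms.
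arXiv:2611.05289, 2026.

\bibitem{BIJL18} M.~Bl\"aser, C.~Ikenmeyer, G.~Jindal and V.~Lysikov.
Generalized matrix completion and algebraic natural proofs. In {\em
Proc.\ STOC}, 2018.

\bibitem{BILPS19} M.~Bl\"aser, C.~Ikenmeyer, V.~Lysikov, A.~Pandey and
F.-O.~Schreyer. Variety membership testing, algebraic natural proofs,
and geometric complexity theory. arXiv:1911.02534, 2019.

\bibitem{BM05} N.~Bray and J.~Morton. Equations defining hidden Markov
models. In L.~Pachter and B.~Sturmfels, editors, {\em Algebraic
Statistics for Computational Biology}. Cambridge University Press, 2005.

\bibitem{Cr13} A.~Critch. Binary hidden Markov models and varieties.
{\em J.\ Algebr.\ Stat.}, 4:1--30, 2013.

\bibitem{CM14} A.~Critch and J.~Morton. Algebraic geometry of matrix
product states. {\em SIGMA}, 10:095, 2014.

\bibitem{CMS23} A.~Czapli\'nski, M.~Micha{\l}ek and T.~Seynnaeve.
Uniform matrix product states from an algebraic geometer's point of
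view. {\em Adv.\ Appl.\ Math.}, 142, 2023.

\bibitem{GSS18} Z.~Guo, N.~Saxena and A.~Sinhababu. Algebraic
dependencies and PSPACE algorithms in approximative complexity.
arXiv:1801.09275, 2018.

\bibitem{HCSS26} S.~Ho\c{s}ten, N.~Chakrabarty Paul, O.~T.~P.~Schmidt
and D.~Skurt. Equations of tree tensor network varieties.
arXiv:2608.19071, 2026.

\bibitem{Ito92} H.~Ito, S.-I.~Amari and K.~Kobayashi. Identifiability of
hidden Markov information sources and their minimum degrees of freedom.
{\em IEEE Trans.\ Inform.\ Theory}, 38:324--333, 1992.

\bibitem{Ka09} N.~Kayal. The complexity of the annihilating polynomial.
In {\em Proc.\ CCC}, 2009.

\bibitem{LRG21} Q.-T.~Le, E.~Riccietti and R.~Gribonval. Spurious
valleys, NP-hardness, and tractability of sparse matrix factorization
with fixed support. arXiv:2112.00386, 2021.

\bibitem{LL89} T.~Lehmkuhl and T.~Lickteig. On the order of
approximation in approximative triadic decompositions of tensors. {\em
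Theoret.\ Comput.\ Sci.}, 66:1--14, 1989.

\bibitem{Mn88} N.~E.~Mn\"ev. The universality theorems on the
classification problem of configuration varieties and convex polytopes
varieties. In {\em Lecture Notes in Math.} 1346. Springer, 1988.

\bibitem{Ni91} N.~Nisan. Lower bounds for non-commutative computation.
In {\em Proc.\ STOC}, 1991.

\bibitem{RS82} J.~Rosenblatt and P.~D.~Seymour. The structure of
homometric sets. {\em SIAM J.\ Algebraic Discrete Methods}, 3:343--350,
1982.

\bibitem{Sch09} A.~Sch\"onhuth. Equations for hidden Markov models.
arXiv:0901.3749, 2009.

\bibitem{Sch14} A.~Sch\"onhuth. Generic identification of binary-valued
hidden Markov processes. arXiv:1101.3712, 2011.

\bibitem{Sh16} Y.~Shitov. The complexity of positive semidefinite matrix
factorization. arXiv:1606.09065, 2016.

\bibitem{ZJ26} M.~Zubia and N.~Jansen. On the computational complexity
of hidden Markov model identification. arXiv:2610.09104, 2026.

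\end{thebibliography}

\end{document}
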